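# Minimax Selection and Estimation in Varying Coefficient Models Whose Covariates Are Rough Functions of the Index

Claude

*Autonomous unpublished manuscript*

*Abstract:* The theory of varying coefficient models rests on a nonsingular Gram matrix of the covariates given the index. This fails when the covariates are themselves functions of time or location. We study a fixed number of covariates that are analytic functions of several rough functions of a $d$-dimensional index, each with its own roughness. Each coefficient is zero, constant, or Hölder of its own known order greater than $d/2$. For the given covariate paths, we determine up to a factor $n^{o(1)}$ the minimax rates for estimating each coefficient, for detecting that it is nonzero, and for detecting that it varies. The exponents come from a weighted Gaussian elimination whose pivots are assumed not to vanish, which is automatic for powers and interactions of positive covariates. A single method attains the rates without knowing how the covariates were generated. The same rates hold in quantile regression when the orders exceed $3d/2$ and the error density is bounded, positive at zero and Hölder-1/2 there. Unlike in the classical theory, whether one coefficient is zero, constant or varying can change the exponents of the others.

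*Key words and phrases:* Concurvity, Hölder roughness, minimax rate, quantile regression, spatial confounding, structure identification.

## 1. Introduction

Let $(Y_i,X_i,U_i)$, $i=1,\ldots,n$, be independent observations from the varying coefficient (VC) model of Hastie and Tibshirani (1993),
$$Y_i=X_i^T\alpha(U_i)+e_i,\tag{1.1}$$
with $U_i\in[0,1]^d$ and $\alpha=(\alpha_0,\ldots,\alpha_p)^T$. Both $p$ and $d$ are fixed.

Tang, Wang, Zhu, and Song (2012) brought together three selection problems for (1.1): deciding which coefficients vary, which varying coefficients are nonzero, and which constant coefficients are nonzero. Their motivation was that an unnecessarily large model costs efficiency, and they treated mean and quantile regression in parallel. Under the usual assumption that $E(XX^T\mid U=u)$ is uniformly nonsingular, this cost is mild. A sufficiently smooth superfluous coefficient changes the constants in the risks of the others, but not their rates. See Fan and Zhang (1999) for unequal smoothness, and Klopp and Pensky (2015) for minimax results.

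Condition A2 of Tang et al. asks only that the *unconditional* Gram matrix be nonsingular. The distinction is visible in their application, where the index is a child's age and one covariate, the duration of breastfeeding, equals that age until weaning. It is sharpest for temporal and spatial data. There $X$ is often a function of $U$, so the conditional matrix has rank one, a situation called concurvity. We ask what becomes of the three problems when
$$X_i=\phi_{\xi_i}(W(U_i)).\tag{1.2}$$
Here $W=(W_1,\ldots,W_q)$ collects underlying variables, such as temperature and elevation, and $W_l$ has roughness exponent $H_l$. The analytic maps $\phi_g$ form the regressors. The label $\xi_i\in\{1,\ldots,G\}$ accommodates discrete covariates, and $G=1$ is complete concurvity.

Let $\alpha_k$ have Hölder order $r_k>d/2$, with $r_k=\infty$ standing for a constant. A finite elimination on the derivatives of the $\phi_g$ produces weights $\chi_j$, each a product of factors $(1-H_l/r_i)_+$. If its pivots do not vanish, the minimax rates for $\alpha_k$ are, up to $n^{o(1)}$,
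$$\max_j\ n^{-\chi_j/(2+\kappa d\chi_j/r_j)},\tag{1.3}$$
with $\kappa=1$ for estimation and $\kappa=1/2$ for detection. The elimination also gives the range of $j$.

For example, take $X=(1,Z,Z^2)^T$, where $Z$ is the exponential of an Ornstein–Uhlenbeck path, and let $\alpha_0,\alpha_1$ have order 2. The exponent for estimating $\alpha_1$ is $6/19$ if $\alpha_2$ is known to be zero, $9/32$ if it is constant, and $18/73$ if it varies with order 2. The classical exponent is $2/5$ in all three cases.

The closest statistical work treats parts of this setting. Phillips, Li, and Gao (2017) analyze kernel estimators with a degenerate local Gram matrix in time-varying cointegration. The literature on spatial confounding concerns constant slopes (Paciorek (2010), Bolin and Wallin (2024)). In it, Datta and Stein (2025) characterize consistent estimability for Gaussian fields, and Huang (2026) gives a minimax rate in a spectral model. To our knowledge, none of these yields (1.3).

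Several of our tools are borrowed. The roughness condition extends that of Hairer and Pillai (2013), and Lemma A.3 below is a higher-order version of their Proposition 1. Applying such an inequality repeatedly is also their idea. The passage from a modulus of continuity to linear estimators follows Donoho (1994), and the testing lower bound uses the mixtures of Ingster (1993). Local quantile fits serve as responses, in the spirit of Brown, Cai, and Zhou (2008). For monomials, the elimination resembles the algorithm of Möller and Buchberger (1982). The main new steps are to order the elimination by both smoothness and roughness, and to construct least favorable coefficients showing that the resulting exponents are sharp.

Section 2 gives the method, Section 3 the theorems, and Section 4 three examples. The Appendix contains the proofs.

## 2. The Proposed Method

### 2.1. Models and working responses

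A *model* assigns an order $r_k\in(d/2,\infty]$ to each coefficient, after removing those declared zero. For finite $r$, let $\|f\|_{(r)}$ be the Hölder norm. It bounds the derivatives of order less than $r$, and the $(r+1-\lceil r\rceil)$-Hölder constants of those of order $\lceil r\rceil-1$. Order $\infty$ means that $f$ is constant, and then $\|f\|_{(\infty)}=|f|$. Put
$$\mathcal A=\{\alpha:\|\alpha_k\|_{(r_k)}\le L\text{ for all }k\},\qquad m_\alpha=(X_i^T\alpha(U_i))_{i\le n},\qquad \alpha_k^\circ=\alpha_k-\textstyle\int\alpha_k .$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L_2[0,1]^d$, and $[x]$ for the largest integer power of 2 not exceeding $x$. Let
$$r_*=\min(r_0,\ldots,r_p,2d),\qquad h_*=[n^{-1/(2r_*)}].$$

In mean regression the working response is $\tilde Y=Y$.

In quantile regression, it is computed separately on each dyadic cube of side $h_*$. Rescale the cube to $[0,1]^d$. For the observations in it, form the matrix $\Phi$ whose columns are the products of a covariate and a monomial of degree less than $r_*$ in the rescaled index. Keep the left singular vectors of $\Phi$ with singular value at least $1/n$. Then $\tilde Y$ consists of the fitted values from the linear $\tau$th quantile regression of $Y$ on these vectors.

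### 2.2. Estimators and test statistics

Let $\mathcal L\alpha$ be $\alpha_k$ or $\alpha_k^\circ$. For a linear map $T:\mathbb R^n\to L_2[0,1]^d$, define the convex criterion
$$\mathcal C_\kappa(T)=\sup_{\alpha\in\mathcal A}\|Tm_\alpha-\mathcal L\alpha\|_2+\|T\|_{S(2/\kappa)},\qquad\kappa\in\{1,1/2\},\tag{2.1}$$
where $\|T\|_{S(a)}$ is the $\ell_a$ norm of the singular values. We take $T$ within $1/n$ of the infimum. Choosing it from a countable dense set makes it measurable.

To estimate $\alpha_k$, use $\kappa=1$ and let $\hat\alpha_k$ be the projection of $T\tilde Y$ onto the $L_2$ ball of radius $L$.

To test $\mathcal L\alpha=0$, use $\kappa=1/2$. Compute $(T,\tilde Y)$ and $(T',\tilde Y')$ from the two halves of the sample, and put
$$\hat S=\langle T\tilde Y,T'\tilde Y'\rangle_+^{1/2},\qquad \hat c=\mathcal C_{1/2}(T)+\mathcal C_{1/2}(T').$$
Reject when $\hat S>\lambda\hat c$, where $\lambda$ is a threshold.

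These definitions use the data, the orders $r_k$ and the radius $L$. They do not use $W$, the $H_l$, the $\phi_g$ or the labels.

### 2.3. Selection of the structure

Let $\lambda=\lambda_n\to\infty$. We follow the order of Tang et al. (2012).

*Step* 1. In the model where every coefficient varies, test $\alpha_k^\circ=0$ for each $k$. If the test accepts, reset $r_k$ to $\infty$.

*Step* 2. In the resulting model, test $\alpha_k=0$ for each constant coefficient. If the test accepts, remove the covariate.

*Step* 3. Estimate the remaining coefficients in the final model.

## 3. Asymptotic Properties

We impose the following conditions.

A1. $\alpha\in\mathcal A$, and the coefficients are numbered so that $d/2<r_0\le\cdots\le r_p\le\infty$.

A2. Equation (1.2) holds, where $W:[-1,2]^d\to\Omega$ is a fixed continuous function, $\Omega\subset\mathbb R^q$ is open and connected, and each $\phi_g:\Omega\to\mathbb R^{p+1}$ is real analytic. The matrix $E(XX^T)$ is nonsingular.

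A3. The density of $(U,\xi)$ on $[0,1]^d\times\{1,\ldots,G\}$ lies between two positive constants.

A4. There are $H_1,\ldots,H_q>0$ and a nonincreasing function $K(h)\ge2$, with $\log K(h)=o(\log(1/h))$ as $h\to0$, such that
$$h^H/K(h)\le\inf_{\deg P\le\lfloor H\rfloor}\ \sup_Q|v^TW-P|\le K(h)h^H .$$
Here $P$ is a polynomial, $Q\subset[-1,2]^d$ is any cube of side $h\le1$, $H$ is any of the $H_l$, and $v$ is any unit vector supported on $\{l:H_l=H\}$.

Condition A4 holds almost surely for independent Matérn fields of smoothness $H_l$ (Lemma A.6). It holds with bounded $K$ for a Weierstrass function $\sum_j b^{-jH}\sin(b^ju)$ with $H<1$ and $b$ large (Falconer (2003, Example 11.3)).

The exponents are defined by the following elimination. Put
$$\theta_{kl}=(1-H_l/r_k)_+ .$$
A *row* is a row vector of $p+1$ analytic functions on $\Omega$. Its *leading position* is the position of its first entry that is not identically zero. Write $\partial_l=\partial/\partial w_l$.

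E1. Start a list with the pairs $(\phi_g^T,1)$, $g=1,\ldots,G$. No position is yet occupied.

E2. Remove from the list a pair $(v,\chi)$ with the largest weight $\chi$. As long as $v\ne0$ and its leading position $i$ is occupied by a row $\rho_i$, replace $v$ by $v-v_i\rho_i$.

E3. If now $v\ne0$, with leading position $k$, call $v_k$ a *pivot*. Occupy position $k$ by $\rho_k=v/v_k$, set $\chi_k=\chi$, and add the pairs $(\partial_l\rho_k,\chi_k\theta_{kl})$, $l=1,\ldots,q$, to the list. In either case, return to E2 until the list is empty.

E4. Fix $w_0\in\Omega$. For each $k$ with $r_k=\infty$, replace $\rho_k$ by the constant row $\rho_k(w_0)$.

At most $G+q(p+1)$ pairs are processed. Our last condition makes the divisions legitimate.

A5. No pivot has a zero in $\Omega$.

By Lemma A.1, the rows $\rho_k$ form a unit upper triangular matrix. Denote its inverse by $(b_{kj})$, and put
$$I_k=\{j:b_{kj}\not\equiv0\},\qquad I_k^\circ=I_k\setminus\{j:r_j=\infty\text{ and }b_{kj}\text{ is constant}\},$$
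$$\delta_j(\kappa)=n^{-\chi_j/(2+\kappa d\chi_j/r_j)} .$$

Let $K_n=K(1/n)$ if no finite $r_k$ is an integer, and $K_n=K(1/n)\log n$ otherwise. We write $a_n\lesssim b_n$ if $a_n\le K_n^Cb_n$ for a constant $C$ and all large $n$, and $a_n\approx b_n$ if this holds in both directions. Thus $\approx$ always determines the exponent of $n$, and it determines the exact order when $K_n$ is bounded.

Fix the law of the design. Let $\mathcal R_k=\inf\sup E\|\hat\alpha_k-\alpha_k\|_2$, with the infimum over all estimators and the supremum over $\mathcal A$ and the stated error laws. Let $\mathcal S_k$ be the infimum of those $s$ for which some test of $\alpha_k=0$ against $\|\alpha_k\|_2\ge s$ has maximal error probabilities summing to at most $1/2$. Define $\mathcal S_k^\circ$ likewise with $\alpha_k^\circ$ in place of $\alpha_k$.

**Theorem 1.** *Assume* A1–A5, *and let the errors range over the laws with* $E(e\mid U,\xi)=0$ *and* $E(e^2\mid U,\xi)\le M$, *where* $M\ge1$. *For each* $k$,

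(a) $\mathcal R_k\approx\max_{j\in I_k}\delta_j(1)$;

(b) $\mathcal S_k\approx\max_{j\in I_k}\delta_j(1/2)$;

(c) $\mathcal S_k^\circ\approx\max_{j\in I_k^\circ}\delta_j(1/2)$, *if* $r_k<\infty$.

*The method of Section* 2.2, *with* $\lambda$ *a large constant, attains these rates. The lower bounds hold with known design and known Gaussian errors.*

**Theorem 2.** *Assume* A1–A5 *and* $r_0>3d/2$, *and fix* $0<\tau<1$. *Let the errors range over the laws with* $P(e\le0\mid U,\xi)=\tau$ *whose conditional densities satisfy*
$$f\le M,\qquad f(0)\ge1/M,\qquad|f(y)-f(0)|\le M|y|^{1/2},$$
*where* $M$ *is large enough to admit a shifted standard normal law. Then all conclusions of Theorem* 1 *hold.*

Theorem 2 needs no continuity of the error law in $u$.

For selection, let $\mathcal M_1$ be the model in which all coefficients vary. Let $\mathcal M_2$ declare constant those that truly do not vary, and let $\mathcal M_3$ also remove the true zeros.

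**Corollary 1.** *Let the conditions of Theorem* 1 *or* 2 *hold for* $\mathcal M_1,\mathcal M_2,\mathcal M_3$, *each after renumbering. There is a constant* $C$ *with the following property. Suppose that*
$$\|\alpha_k^\circ\|_2\ge\lambda_nK_n^C\,\mathcal S_k^\circ(\mathcal M_1)\qquad\text{and}\qquad|\alpha_k|\ge\lambda_nK_n^C\,\mathcal S_k(\mathcal M_2)$$
*for the varying and the nonzero constant coefficients, respectively. Then, with probability tending to one, Steps* 1–3 *select* $\mathcal M_3$ *and return the estimators that attain* (a) *when* $\mathcal M_3$ *is known.*

**Remark 1.** The coefficient $\alpha_k$ can be estimated at a polynomial rate if and only if $\chi_j>0$ for every $j\in I_k$. If this fails and $K_n$ is bounded, no estimator is uniformly consistent.

**Remark 2.** The supremum over $\alpha$ is taken for the given $W$, so the coefficients may be related to the covariate paths in any way. This is the usual concern in confounding. Stochastic restrictions on that relation, as in Datta and Stein (2025), define a different problem. We do not address adaptation to unknown $r_k$, or limit distributions.

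## 4. Examples

**Example 1.** Let the $\phi_g$ be constant vectors spanning $\mathbb R^{p+1}$, so that there is no concurvity. Every $\chi_j$ equals 1, and each maximum is attained at $j=k$. We recover the estimation rate $n^{-r_k/(2r_k+d)}$ of Stone (1982), the detection rate $n^{-2r_k/(4r_k+d)}$ of Ingster (1993), and $n^{-1/2}$ for constants.

In the remaining examples, $G=1$ and the $k$th regressor is $\exp(\mu_k^TW)$, for distinct $\mu_k\in\mathbb R^q$. These are arbitrary products of powers of the positive covariates $Z_l=e^{W_l}$. Every row in E1–E3 then has the form $(c_je^{(\mu_j-\mu)^Tw})_j$, so A5 holds in every model. Nonsingularity of $E(XX^T)$ follows from Lemma A.3(ii).

**Example 2.** Let $q=1$, so that the regressors are powers of one covariate. With $N_k(x)=\prod_{i<k}(x-\mu_i)$, steps E1–E3 give
$$\rho_{kj}=\frac{N_k(\mu_j)}{N_k(\mu_k)}e^{(\mu_j-\mu_k)w},\qquad\chi_k=\prod_{i<k}\Big(1-\frac H{r_i}\Big)_+ .$$
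Let $j\ge k$ index a varying coefficient or the first constant one. By the formula for divided differences, $b_{kj}$ is a nonzero multiple of $e^{(\mu_j-\mu_k)w}$. All constants share one weight. Hence every maximum in the theorems may be taken over $j\ge k$.

Suppose that $\nu$ coefficients vary, with common order $r>H$, and put $\theta=1-H/r$. Constants are estimable at the rate
$$n^{-\theta^\nu/2}.$$
Each further coefficient that is modeled as varying therefore multiplies this exponent by $\theta$. The varying coefficients have rate $n^{-1/(2\theta^{1-\nu}+d/r)}$, or the rate of the constants if there are any and that is slower. This gives the numbers in Section 1.

A common bandwidth can fail here. Let $H<1$, and suppose there are no constants. Some unit vector $a$ makes $a^T\phi$ vanish to order $\nu-1$ at $W(u)$, so $|a^TX_i|\lesssim h^{(\nu-1)H}$ within distance $h$ of $u$. With homoscedastic errors, local polynomial least squares then has variance $\gtrsim n^{-1}h^{-d-2(\nu-1)H}$ in direction $a$. At the usual $h=n^{-1/(2r+d)}$ this diverges when $(\nu-1)H>r$, although the minimax rate remains polynomial.

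**Example 3.** Let $X=(1,Z_1,Z_2,Z_1Z_2)^T$, with $r_0\le r_1\le r_2\le r_3$ and $r_2<\infty$. Then $\rho_1=(0,1,0,Z_2)$, $\rho_2=(0,0,1,Z_1)$ and
$$\chi_1=\theta_{01},\qquad\chi_2=\theta_{02},\qquad\chi_3=\max(\theta_{01}\theta_{12},\ \theta_{02}\theta_{21}).$$
Also $I_1=\{1,3\}$, $I_2=\{2,3\}$ and $I_3=\{3\}$. The two terms in $\chi_3$ come from the two orders in which the same mixed derivative can be taken. If $H_1<r_0\le H_2<r_1$, the interaction is estimable at a polynomial rate while the main effect of $Z_2$ is not.

## Appendix

### A.1. Some useful lemmas

The letters $C,c$ denote positive constants free of $n$, and $O_K(b)$ denotes a quantity of absolute value $\lesssim b$. Spans of rows are taken with analytic multipliers. Finitely many analytic functions enter each argument. In Taylor expansions we cut them off outside a neighborhood of the range of $W$, so that all their derivatives are bounded on $\mathbb R^q$.

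Put $\theta_i^\gamma=\prod_l\theta_{il}^{\gamma_l}$, with $0^0=1$, and
$$\eta_j(u)=\rho_j(W(u))\alpha(u),\qquad\text{so that}\qquad\alpha_k=\sum_jb_{kj}(W)\eta_j.\tag{A.1}$$

Let $\mathcal E$ be the event that, for each label, every dyadic cube in $[0,1]^d$ of side $h\ge h_*n^{-c_0}$ contains between $cnh^d$ and $Cnh^d$ observations. Since $r_*>d/2$, Chernoff's bound gives $P(\mathcal E^c)=O(1/n)$ for small $c_0>0$. We write $\|f\|_Q$ and $\|f\|_{n,Q}$ for root mean squares on $Q$ under Lebesgue measure and over the sample.

**Lemma A.1.** Every position is occupied, and E4 leaves each space $\operatorname{span}\{\rho_j:r_j=\infty,\chi_j\ge\chi\}$ unchanged. Moreover, for $\gamma\ne0$,
$$\phi_g^T\in\operatorname{span}\{\rho_j:\chi_j=1\},\qquad\partial^\gamma\rho_i\in\operatorname{span}\{\rho_j:j>i,\ \chi_j\ge\chi_i\theta_i^\gamma\}.\tag{A.2}$$

**Proof.** Consider first the rows before E4. The weights removed in E2 are nonincreasing. Hence the row of each pair $(v,\chi)$ lies in the span of rows of weight at least $\chi$, at positions no earlier than its leading position. The entries of $\partial_l\rho_i$ vanish through position $i$. This proves (A.2) for $|\gamma|=1$. The general case follows from the product rule, because $\theta_{jl}\ge\theta_{il}$ for $j>i$.

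The span of the $\rho_j$ thus contains every $\partial^\gamma\phi_g^T$. If a position were unoccupied, some $a\ne0$ would be orthogonal to all $\partial^\gamma\phi_g(w_0)$. Analyticity would give $a^T\phi_g\equiv0$ for all $g$, contrary to A2.

Since $\theta_{jl}=1$ when $r_j=\infty$, the space in the statement is closed under differentiation. Back substitution gives it a basis that is the identity matrix in the leading positions. The derivatives of these basis rows lie in the space and vanish in those positions, so they are zero. The basis is therefore constant, and the rows $\rho_j(w_0)$ form another basis. In particular, (A.2) survives E4. ∎

**Lemma A.2.** (i) The oscillation of $W$ on any cube of side $h\in[1/n,1]$ is $O_K(h^c)$.

(ii) Let $Q$ be dyadic, of side $h\in[h_*,1]$, with rescaled coordinate $x\in[0,1]^d$. Let $\pi_l$ be a best approximation to $W_l$ on $Q$ as in A4, and put $\tilde W_l=(W_l-\pi_l)/h^{H_l}$. Let $P(x,z)$ be a polynomial of degree at most a fixed $D$, with coefficient norm $|P|$. Then $|P(x,\tilde W(x))|\lesssim|P|$ on $Q$, and $|P(x,\tilde W(x))|\gtrsim|P|$ throughout some dyadic subcube of relative side $\gtrsim1$.

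**Proof.** On a subcube of relative side $t$ with $th\ge1/n$, the function $\tilde W$ satisfies A4 with $t$ in place of $h$ and with constant $K_n$. Along a nested sequence of dyadic subcubes, consecutive best approximations to $\tilde W_l$ differ by $O_K(t^{H_l})$. By Markov's inequality for polynomials, their derivatives of order $s\le\lfloor H_l\rfloor$ differ by $O_K(t^{H_l-s})=O_K(1)$. Summing, on a dyadic subcube of relative side $t$ we have
$$\tilde W_l=\tilde\pi_l+O_K(t^{H_l}),\tag{A.3}$$
where $\tilde\pi_l$ has degree at most $\lfloor H_l\rfloor$ and all its derivatives are $O_K(\log(2/t))$. So $\tilde W$ has oscillation $O_K(t^c)$ there. The same argument started from unit cubes gives (i).

The upper bound in (ii) follows from $|\tilde W_l|\le K_n$. In view of the oscillation bound, it remains to show that $\sup_x|P(x,\tilde W)|\gtrsim1$ when $|P|=1$. We use induction on the degree plus the number of $z$-variables in $P$. With no such variables, this is equivalence of norms.

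Otherwise, let $H$ be the smallest $H_l$ among the variables present, and let $I$ index those present with $H_l=H$. Let $P_0$ be $P$ with $z_I$ set to zero. If $|P-P_0|\le K_n^{-C_1}$ for a large $C_1$, the induction hypothesis for $P_0$ proves the claim.

If not, some $\partial P/\partial z_l$ with $l\in I$ has coefficient norm $\gtrsim1$. By induction, $v=\nabla_{z_I}P(x_0,\tilde W(x_0))$ satisfies $|v|\gtrsim1$ at some $x_0$. On a dyadic subcube of relative side $t$ containing $x_0$, (A.3) gives
$$P(x,\tilde W)=P(x,\tilde\pi)+v^T(\tilde W_I-\tilde\pi_I)+O_K(t^{H+c}),$$
because the other variables present have $H_l>H$. By Taylor's theorem, $P(x,\tilde\pi(x))$ is within $O_K(t^{H+c})$ of a polynomial of degree $\lfloor H\rfloor$. The lower bound in A4 now yields
$$\sup_x|P(x,\tilde W)|\ge|v|t^H/K_n-K_n^Ct^{H+c}.$$
Take $t=[K_n^{-C_2}]$ with $C_2$ large. ∎

**Lemma A.3.** (i) Let $F(u,w)=\sum_ka_k(u)\psi_k(w)$, with fixed analytic $\psi_k$ and $\|a_k\|_{(r)}\le C$ for some $r<\infty$. Put $f(u)=F(u,W(u))$. On a dyadic cube $Q$ of side $h\in[h_*,1]$,
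$$\sup_Q|f|+\sum_lh^{H_l}\sup_Q|\partial_lF(u,W(u))|\lesssim\|f\|_Q+h^r.$$
On $\mathcal E$, one may replace $\|f\|_Q$ by the root mean square over the observations in $Q$ with any one label.

(ii) If $\psi$ is analytic on $\Omega$ and $\psi(W)=0$ on $[0,1]^d$, then $\psi\equiv0$.

**Proof.** (i) Fix $u_Q\in Q$. Replace $a_k$ by its Taylor polynomial at $u_Q$, and $\psi_k$ by a Taylor polynomial of high fixed degree at $W(u_Q)$. By Lemma A.2(i), this changes $F$ and $\partial_lF$ along the path by $O_K(h^r)$.

The result is a polynomial $P(x,z)$ of bounded degree in $x$ and $z_l=(w_l-\pi_l(u))/h^{H_l}$, and $h^{H_l}\partial_l=\partial/\partial z_l$. By Lemma A.2(ii), $P$ and its derivatives are $O_K(|P|)$ along the path, while either root mean square of $P$ is $\gtrsim|P|$.

(ii) Apply (i) with $h=h_*$ and $r>\max H_l$, and let $n\to\infty$. This gives $\partial_l\psi(W)=0$. By repetition, all derivatives of $\psi$ vanish at a point. ∎

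From now on, for given $j$ and $\kappa$, write
$$\varepsilon=n^{-1/(2+\kappa d\chi_j/r_j)},\qquad\delta=\varepsilon^{\chi_j}=\delta_j(\kappa),\qquad\ell=[\delta^{1/r_j}].$$
Then $n^{-1/2}\le\varepsilon\le n^{-1/4}$, $h_*\le\ell\le1$, and
$$c\le n\varepsilon^2\ell^{\kappa d}\le1.\tag{A.4}$$

**Lemma A.4.** Let $\chi_j>0$ and let $Q\subset[0,1]^d$ be dyadic of side $\ell$. On $\mathcal E$, every $\alpha\in\mathcal A$ with $\|m_\alpha\|_{n,Q}\le\varepsilon$ satisfies $\sup_Q|\eta_j|\lesssim\delta$.

**Proof.** Apply Lemma A.3(i) with $r=r_*$ on the subcubes of side $h_*$, and average the squares. This gives $\|\phi_g(W)^T\alpha\|_Q\lesssim\varepsilon$ for each $g$.

Suppose $r_j<\infty$. We show by induction on $i$ that
$$\|\eta_i\|_Q\lesssim\varepsilon^{\chi_i}\quad\text{whenever }i\le j\text{ and }\chi_i\ge\chi_j.\tag{A.5}$$
By E2, E3 and A5, the row $\rho_i$ is an analytic combination of the row $v$ taken from the list and of rows with smaller index and weight at least $\chi_i$. The latter are covered by the induction hypothesis, and the case $v=\phi_g^T$ was treated above.

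Otherwise $v=\partial_l\rho_s$, with $s<i$ and $\chi_i=\chi_s\theta_{sl}>0$. The function $\rho_s(w)\alpha(u)$ involves only coefficients of order at least $r_s$. The side $h=[\varepsilon^{\chi_s/r_s}]$ lies in $[h_*,\ell]$, since $\chi_s\ge\chi_j$ and $r_s\le r_j$. Averaging Lemma A.3(i) over the subcubes of side $h$ gives
$$\|\partial_l\rho_s(W)\alpha\|_Q\lesssim h^{-H_l}(\varepsilon^{\chi_s}+h^{r_s})\lesssim\varepsilon^{\chi_s\theta_{sl}}.$$
This proves (A.5). One more application of Lemma A.3(i) gives $\sup_Q|\eta_j|\lesssim\delta+\ell^{r_j}\lesssim\delta$.

Suppose $r_j=\infty$, so that $Q=[0,1]^d$. Run the same induction, with the rows before E4, over all $i$ with $\chi_i>0$. The only new case is $r_s=\infty$, where $\rho_s$ involves only constant coefficients. For a real vector $a$, Lemma A.3(ii) shows that $\rho_s(W)a\equiv0$ implies $\partial_l\rho_s(W)a\equiv0$. In finite dimensions this gives $\|\partial_l\rho_s(W)a\|_2\le C\|\rho_s(W)a\|_2$, which is the required step with $\theta_{sl}=1$. Lemma A.1 transfers the bound to the row after E4, for which $\eta_j$ is constant. ∎

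The next lemma shows that all these inequalities are sharp at once.

**Lemma A.5.** Let $\beta$ be a function on $[-1,2]^d$ with $\|\beta\|_{(r_j)}\le1$ and $\sup|\beta|\le\delta$. There is a coefficient vector $\alpha$, depending linearly on $\beta$, such that on $[0,1]^d$:

(i) $\eta_j=\beta$, and $\eta_i=0$ if $i>j$, or if $i<j$ and $r_i=\infty$;

(ii) $\|\alpha_i\|_{(r_i)}\lesssim1$ and $\sup|\eta_i|\lesssim\varepsilon^{\max(\chi_i,\chi_j)}$ for all $i$;

(iii) $\sup|\phi_g(W)^T\alpha|\lesssim\varepsilon$ for all $g$;

(iv) $\alpha$ is supported within sup-norm distance $\ell$ of the support of $\beta$.

**Proof.** Set $\alpha_i=0$ for $i>j$ and $\alpha_j=\beta$. We construct the remaining $\alpha_i$ in decreasing order of $i$, with (ii) holding on $\mathcal U_i=[-i/(p+1),1+i/(p+1)]^d$.

If $r_i=\infty$, then $\rho_i$ and the later coefficients are constant. Choose the constant $\alpha_i$ that makes $\eta_i=0$.

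Now let $r=r_i<\infty$. Put
$$\chi=\max(\chi_i,\chi_j),\qquad h=[\varepsilon^{\chi/r}]\le\ell,\qquad F(u,w)=\sum_{k>i}\rho_{ik}(w)\alpha_k(u),$$
and let $f(u)=F(u,W(u))$, so that $\eta_i=\alpha_i+f$. We must approximate $-f$ to within $O_K(h^r)$ by a function with $\|\cdot\|_{(r)}\lesssim1$.

For $\gamma\ne0$, (A.2) expresses $\partial^\gamma F(u,W(u))$ as a bounded combination of the $\eta_k$ with $k>i$ and $\chi_k\ge\chi_i\theta_i^\gamma$. Write $\gamma\cdot H=\sum_l\gamma_lH_l$. By (ii) for those $k$,
$$|\partial^\gamma F(u,W(u))|\lesssim\varepsilon^{\chi\theta_i^\gamma}\lesssim h^{r\theta_i^\gamma}\le h^{(r-\gamma\cdot H)_+}.\tag{A.6}$$
The last step uses $\prod_l(1-H_l/r)_+^{\gamma_l}\ge(1-\gamma\cdot H/r)_+$.

Take $t\in[h,1]$ and a cube in $\mathcal U_{i+1}$ of side $t/(p+1)$. On it, A4 gives polynomials $\pi_l$ with $|W_l-\pi_l|\lesssim t^{H_l}$. Expand $F(u,\pi(u))$ about $w=W(u)$, to a degree so high that the remainder is $O_K(t^r)$. By (A.6), each term with $\gamma\ne0$ is
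$$O_K\big(h^{(r-\gamma\cdot H)_+}\,t^{\gamma\cdot H}\big)=O_K(t^r).$$
Thus $f(u)=F(u,\pi(u))+O_K(t^r)$.

Next replace the $\alpha_k$ and $\rho_{ik}$ by Taylor polynomials, as in Lemma A.3. This is possible because $r_k\ge r$ and $\pi$ stays within $O_K(t^c)$ of one value of $W$. We conclude that on every such cube
$$f\text{ is within }O_K(t^r)\text{ of a polynomial in }u\text{ of degree at most a fixed }D.\tag{A.7}$$

Let $\Lambda$ be a smooth kernel, supported in the centered cube of side $1/(p+1)$, that reproduces polynomials of degree $D$. Put $\Lambda_t=t^{-d}\Lambda(\cdot/t)$, and define
$$\alpha_i=-f*\Lambda_h\quad\text{on }\mathcal U_i .$$
By (A.7), $|\eta_i|=|f-f*\Lambda_h|\lesssim h^r\le\varepsilon^\chi$. Moreover,
$$f*\Lambda_h=f*\Lambda_1+\sum_{t=h,2h,\ldots,1/2}f*(\Lambda_t-\Lambda_{2t}).$$
The first term has derivatives $O_K(1)$. By (A.7), the derivatives of order $s$ of the term indexed by $t$ are $O_K(t^{r-s})$.

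If $r$ is not an integer, put $s=\lfloor r\rfloor$. The increments of the $s$th derivatives over a distance $y$ are then $\lesssim\sum_t\min(t^{r-s},yt^{r-s-1})\le Cy^{r-s}$. If $r$ is an integer, there are $O(\log n)$ terms, each of norm $O_K(1)$, and $\log n\le K_n$. In both cases $\|\alpha_i\|_{(r)}\lesssim1$.

This proves (i) and (ii). Part (iii) follows from (ii) and (A.2). Each convolution is linear and enlarges the support by at most $\ell/(2p+2)$, which gives (iv). ∎

**Lemma A.6.** Let the $W_l$ be independent centered stationary Gaussian fields whose spectral densities lie between positive multiples of $(1+|\omega|)^{-2H_l-d}$. Then A4 holds almost surely.

**Proof.** It suffices to prove, for each $a>0$, the two bounds with $K(h)=Ch^{-a}$ and a random $C$. The upper bound holds because, by Kolmogorov's criterion applied to derivatives, the paths of $W_l$ are Hölder of every order below $H_l$.

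For the lower bound, fix $H$. Take linearly independent smooth functions $k_1,\ldots,k_N$, supported in the unit cube and orthogonal to polynomials of degree $\lfloor H\rfloor$. For a dyadic cube $u+[0,h]^d$, let $\Xi$ be the matrix with entries
$$h^{-H}\int k_s(x)W_l(u+hx)\,dx,\qquad s\le N,\ H_l=H.$$
For unit vectors $y$ and $v$, the variance of $y^T\Xi v$ is comparable to $\int|\sum_s y_s\hat k_s(\omega)|^2(h+|\omega|)^{-2H-d}d\omega$. This is bounded above and below, uniformly in $h\le1$.

Hence $P(|\Xi v|\le2h^a)\le Ch^{aN}$, and $P(|\Xi|>h^{-a})$ is smaller than any power of $h$. A net of mesh $h^{2a}$ gives
$$P\big(\min_v|\Xi v|\le h^a\big)\le Ch^{aN-2aq}.$$
For large $N$ this is summable over all dyadic cubes, and each $\Xi$ has full column rank almost surely. The approximation error in A4 is at least $ch^H|\Xi v|$, and every cube contains a dyadic cube of comparable side. The Borel–Cantelli lemma completes the proof. ∎

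### A.2. The proof of Theorem 2 in four steps

**(I) Linearization of the working responses.** Condition on a design in $\mathcal E$. We show that
$$\tilde Y=m_\alpha+\zeta+R,\qquad E\zeta=0,\qquad\operatorname{Cov}(\zeta)\le CI,\qquad P(|R|>C)=O(1/n).\tag{A.8}$$

Fix a cube of side $h_*$. It holds a number of observations comparable to $N=nh_*^d$. Let $x_i^T$ be the rows of the matrix of retained singular vectors, so that $\sum x_ix_i^T=I$ in bounded dimension. Taylor's theorem and the cutoff at $1/n$ give
$$X_i^T\alpha(U_i)=x_i^T\gamma_0+d_i,\qquad|d_i|\le Cn^{-1/2}.$$

A unit vector in the retained span equals $\Phi a$ with $|a|\le n$. Expand $\phi_g$ to a high fixed degree. For each label, the entries of $\Phi a$ are then within $1/n$ of a polynomial of bounded degree in the rescaled index and $\tilde W$. By Lemma A.2(ii), they are $O_K(N^{-1/2})$. Hence
$$\max_i|x_i|\le\varrho:=K_n^CN^{-1/2}.$$

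Let $\psi(y)=\tau-I(y<0)$, and put
$$\Gamma(\Delta)=\sum x_i\psi(e_i+d_i-x_i^T\Delta),\qquad\Gamma_0=\sum x_i\psi(e_i),\qquad J=\sum f_i(0)x_ix_i^T\ge I/M,$$
$$z=\Big(\sum d_i^2\Big)^{1/2}+\varrho^{1/2}\log^{3/2}n=o(1).$$
For $|\Delta|\le\log n$, the density conditions give $E\{\Gamma(\Delta)-\Gamma_0\}=-J\Delta+O(z)$.

The summands of $\Gamma(\Delta)-\Gamma_0$ are bounded by $\varrho$ and have total variance $O(\varrho\log n)$. Bernstein's inequality bounds the centered sum by $O(\varrho^{1/2}\log n)$ on a $1/n$-net of these $\Delta$, with probability $1-O(n^{-2})$. Moving by at most $1/n$ from a net point $\Delta'$ changes $\Gamma$ by at most $\varrho$ times the number of $i$ with $|e_i+d_i-x_i^T\Delta'|\le1/n$. These counts have bounded means, so all of them are $O(\log n)$ with the same probability. Therefore
$$\Gamma(\Delta)=\Gamma_0-J\Delta+O(z)\quad\text{uniformly for }|\Delta|\le\log n.$$

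By Hoeffding's inequality, $\Delta^*=J^{-1}\Gamma_0$ is $O(\sqrt{\log n})$ with probability $1-O(n^{-2})$. On the sphere $|\Delta-\Delta^*|=Cz$, with $C$ large, we get $-\Gamma(\Delta)^T(\Delta-\Delta^*)>0$. Since $-\Gamma$ is a subgradient of the convex objective, every minimizer lies inside this sphere.

Set $\zeta_i=x_i^T\Delta^*$. These variables are centered and independent across cubes, with covariance at most $M^2I$. The remainder on each cube has norm $O(z)$. Summing over the $n/N$ cubes gives
$$|R|^2\le C+K_n^C\,nN^{-3/2}\log^3n .$$
The last term tends to zero because $r_*>3d/2$. This proves (A.8).

**(II) The value of the criterion.** We show that on $\mathcal E$,
$$\inf_T\mathcal C_\kappa(T)\lesssim\max_{j\in I}\delta_j(\kappa),\tag{A.9}$$
where $I=I_k$ if $\mathcal L\alpha=\alpha_k$, and $I=I_k^\circ$ if $\mathcal L\alpha=\alpha_k^\circ$.

Fix $j$ with $\chi_j>0$, a dyadic cube $Q$ of side $\ell$, and $u\in Q$. Let $\|\alpha\|_{\mathcal A}=\max_i\|\alpha_i\|_{(r_i)}/L$. Lemma A.4 and homogeneity give
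$$|\eta_j(u)|\lesssim\delta\|\alpha\|_{\mathcal A}+(\delta/\varepsilon)\|m_\alpha\|_{n,Q}.$$
By the Hahn–Banach theorem, a linear functional bounded by a sum of two seminorms is a sum of two functionals, each bounded by one of them. So there is $\omega(u)\in\mathbb R^n$, supported on the observations in $Q$, with
$$\sup_{\alpha\in\mathcal A}|\eta_j(u)-\omega(u)^Tm_\alpha|^2+n\ell^d\varepsilon^2|\omega(u)|^2\lesssim\delta^2 .$$
Take the unique minimizer of the left side. It is continuous in $u$ on $Q$, and constant if $r_j=\infty$.

The map $(T_jy)(u)=\omega(u)^Ty$ is block diagonal. It has $\ell^{-d}$ blocks, each with squared Hilbert–Schmidt norm $\lesssim\delta^2/(n\varepsilon^2)$. By (A.4),
$$\|T_j\|^2_{S(2/\kappa)}\lesssim\frac{\ell^{-\kappa d}\delta^2}{n\varepsilon^2}\lesssim\delta^2.$$
If $\chi_j=0$, take $T_j=0$, whose bias is $O(1)=O(\delta)$.

By (A.1), the map $T=\sum_jb_{kj}(W)T_j$ proves (A.9) for $\alpha_k$. For $\alpha_k^\circ$, center its output. This removes the terms with $j\in I_k\setminus I_k^\circ$, since they are constant functions.

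**(III) The upper bounds.** Replace $R$ by $R\,I(|R|\le C)$. The event neglected in doing so, together with $\mathcal E^c$, has probability $O(1/n)$, and the estimation loss is bounded. By (A.8),
$$E\|T\tilde Y-\alpha_k\|_2\le C\,\mathcal C_1(T),$$
and (A.9) gives the upper bound in (a).

For the tests, put $a=\mathcal L\alpha$. Write $T\tilde Y=a+B+T\zeta$ with $\|B\|_2\le C\hat c$, and likewise for the second half. The halves are independent, so
$$E\langle a+B',T\zeta\rangle^2\le C\hat c^2(\|a\|_2+\hat c)^2,$$
and the same holds with the halves exchanged. Also,
$$E\langle T\zeta,T'\zeta'\rangle^2\le C\|T^*T'\|_{S(2)}^2\le C\|T\|_{S(4)}^2\|T'\|_{S(4)}^2\le C\hat c^4 .$$
Hence $V=\langle T\tilde Y,T'\tilde Y'\rangle-\|a\|_2^2$ satisfies $E|V|\le C\hat c(\|a\|_2+\hat c)$. Since $|\hat S-\|a\|_2|\le\min(|V|^{1/2},|V|/\|a\|_2)$,
$$E\big|\hat S-\|\mathcal L\alpha\|_2\big|\le C\hat c.\tag{A.10}$$
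The test therefore errs with probability at most $C/\lambda+O(1/n)$, both when $\mathcal L\alpha=0$ and when $\|\mathcal L\alpha\|_2>2\lambda\hat c$. With (A.9), this gives the upper bounds in (b) and (c).

**(IV) The lower bounds.** Take normal errors with variance one and $\tau$th quantile zero. Let $I$ and $\kappa$ be the set and the value appearing in (a), (b) or (c). Let $j$ be the *smallest* index in $I$ that maximizes $\delta_j(\kappa)$.

The exponent $\chi/(2+\kappa d\chi/r)$ is nondecreasing in both $\chi$ and $r$. Every $i\in I$ with $i<j$ therefore has $\chi_i>\chi_j$. The set $I$ contains all $i$ with $r_i<\infty$ and $b_{ki}\not\equiv0$. By (A.1), the vector constructed in Lemma A.5 thus satisfies
$$\alpha_k=b_{kj}(W)\beta+O(\delta n^{-c})\quad\text{uniformly on }[0,1]^d.\tag{A.11}$$
We multiply that vector by $t=K_n^{-C_3}$, with $C_3$ large, which places it in $\mathcal A$.

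*Case $r_j=\infty$.* Take $\beta=\delta$. By Lemma A.3(ii), $b_{kj}(W)$ is not identically zero, and in part (c) it is not constant. So $\|\mathcal L(t\alpha)\|_2\ge ct\delta$. By Lemma A.5(iii), the Kullback–Leibler divergence between the samples under $t\alpha$ and under $0$ is at most $K_n^Ct^2n\varepsilon^2=K_n^Ct^2$. This is as small as we wish, and the two-point argument gives the bounds.

*Case $r_j<\infty$.* By Lemma A.3(ii) and continuity, $|b_{kj}(W)|\ge c$ on a fixed cube $Q_0\subset[0,1]^d$ of volume at most $1/2$. Place in $Q_0$ smooth bumps $\beta_1,\ldots,\beta_N$ of height $c\delta$ and width $c\ell$, more than $2\ell$ apart in sup norm. Here $N\ge1$ is of order $\ell^{-d}$.

Every signed sum $\sum_s\sigma_s\beta_s$, with $\sigma\in\{-1,1\}^N$, meets the conditions of Lemma A.5. By linearity, the corresponding element of $\mathcal A$ is $\alpha^\sigma=t\sum_s\sigma_s\alpha^{(s)}$, and the $\alpha^{(s)}$ have disjoint supports. By (A.11), and because $Q_0$ has volume at most $1/2$,
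$$\|\alpha_k^{(s)}\|_2^2\ge c\delta^2\ell^d,\qquad\|\alpha_k^\sigma\|_2\ge\|(\alpha_k^\sigma)^\circ\|_2\ge ct\delta .$$

For (a), changing one sign gives divergence at most $K_n^Ct^2n\varepsilon^2\ell^d\le K_n^Ct^2$, by (A.4) with $\kappa=1$. By Assouad's lemma (Tsybakov (2009, Theorem 2.12)), any estimator of $\sigma$ gets an expected fraction at least $c$ of the signs wrong, for some $\sigma$. Estimate each sign by the nearer of $\pm t\alpha_k^{(s)}$ on the support of $\alpha^{(s)}$. The loss $\|\hat\alpha_k-\alpha_k^\sigma\|_2$ is at least $ct\delta$ times the square root of the fraction of errors, and hence at least $ct\delta$ times that fraction. So $\mathcal R_k\ge ct\delta$.

For (b) and (c), condition on a design in $\mathcal E$ and put $m_s=t\,m_{\alpha^{(s)}}$. These vectors are orthogonal, and $|m_s|^2\le K_n^Ct^2n\ell^d\varepsilon^2$. Under $\alpha=0$, the likelihood ratio of the uniform mixture over $\sigma$ has second moment
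$$\prod_s\cosh|m_s|^2\le\exp\Big(\tfrac12\sum_s|m_s|^4\Big)\le\exp\{K_n^Ct^4(n\varepsilon^2\ell^{d/2})^2\}.$$
By (A.4) with $\kappa=1/2$, this is arbitrarily close to one when $C_3$ is large. The error probabilities of any test then sum to more than $1/2$, although the separation is at least $ct\delta$. ∎

### A.3. The proofs of Theorem 1 and Corollary 1

In mean regression, (A.8) holds with $\zeta=e$ and $R=0$. The condition $r_0>3d/2$ was used only in step (I). Steps (II)–(IV) therefore apply unchanged, with centered normal errors in (IV). This proves Theorem 1.

For Corollary 1, apply (A.9) and (A.10) to the tests of constancy in $\mathcal M_1$ and to the tests for zero in $\mathcal M_2$. Both models are nonrandom, and there are at most $2(p+1)$ tests. Under the stated separation, all of them are correct with probability $1-O(1/\lambda_n)-O(1/n)$. On that event, Step 1 returns $\mathcal M_2$, Step 2 returns $\mathcal M_3$, and Step 3 computes the estimators for $\mathcal M_3$. ∎
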